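\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Loss Based Scale for Convex Optimization:\\ Exact Loss Values Replace Tuned Schedules at Constant Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loss based methods such as DecGD rest on the hope that the loss can replace a hand-tuned decay schedule. We prove that it can, up to an absolute constant, for unconstrained convex problems with exact loss values and bounded gradient noise. Our method LBS is given no smoothness constant, noise level, growth condition, optimal value, horizon or target accuracy. For every accuracy, its expected number of loss and gradient evaluations is within an absolute constant of the standard bound for a restarted accelerated method tuned to the smoothness, the noise and the radii of the sublevel sets, with stage lengths taken nondecreasing. Its only inputs are a starting point and an initial scale, and a wrong scale costs an additive logarithm. In particular, LBS attains the optimal noise-free rates for all H\"older smoothness and growth exponents, including the linear rate of Polyak's step size on sharp functions, without the optimal value and without the logarithmic factors of general restart schemes. We also show that no method which sees only noisy gradients has this guarantee.
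\end{abstract}

\section{Introduction}

We study the convex problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\R^d}f(x),
\end{equation}
where a method may ask for the loss $f(x)$ or for an unbiased estimate of a subgradient. The fastest known rates for \eqref{eq:problem} come from stagewise schedules. Each stage halves the gap $f(x)-f^*$, and the learning rate is then reset \cite{NN,GL,JN}. Such a schedule needs three kinds of information. The first is the smoothness and the noise level, which limit the learning rate. The second is the current gap, which sets its scale. The third is the growth of $f$ around its minimizers, which sets the length of each stage.

Squared gradients and line searches supply the first kind. The other two are harder to obtain. If $f^*$ is known, the loss reveals the gap and signals the end of each stage, as in Polyak's step size \cite{Polyak}. If $f^*$ is unknown, general schemes search over the missing parameters, and the search multiplies the running time by a logarithmic factor \cite{RA,RG,ACN}.

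Shao and Lin \cite{SL} proposed to read the learning rate from the loss. Their method DecGD writes each step as the product of a loss based factor and a momentum vector. Their theorems, however, still impose the schedule $\eta/\sqrt t$, and they leave open how the quality of an adaptive learning rate should be measured. We measure it by its \emph{overhead}: the ratio between its running time and the bound for a schedule tuned with all three kinds of information. The question is then whether a loss based rule can have bounded overhead.

\paragraph{Contributions}
All results concern convex functions on $\R^d$, with exact losses and bounded gradient noise.
\begin{itemize}
\item We propose a method with loss based scaling, called LBS. It writes each displacement as a scale times a normalized vector. The normalized vector has a target that does not depend on the scale, so the cost of finding the scale is added to the running time instead of multiplying it.
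\item We prove that the overhead of LBS is an absolute constant for every nondecreasing profile of stage lengths, apart from one additive logarithm (Theorem~\ref{t1}). Loss evaluations are counted along with gradients. This covers all H\"older smoothness and growth classes at once (Corollary~\ref{c1}).
\item We show that the loss is needed. There are problems on which LBS takes $O(n)$ calls and every method that sees only noisy gradients takes $\Omega(n\log n)$ (Theorem~\ref{t2}).
\end{itemize}

\paragraph{Related Work}
Earlier methods fall into two families. The first receives information about the problem. Nemirovskii and Nesterov \cite{NN} found the optimal rates under H\"older smoothness and growth with known parameters, and \cite{GL,JN} treat noisy gradients. Knowledge of $f^*$ can replace the growth parameters \cite{Polyak,RA}, and Polyak's step size is minimax optimal for Lipschitz functions with an error bound \cite{Wang}. Other methods use a known growth exponent \cite{JM} or a certified distance to the solution set \cite{WZ}.

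The second family works without this information. A grid search over restart schedules costs a squared logarithm \cite{RA}, and a search over the growth parameters costs logarithms of those parameters \cite{ACN}. Renegar and Grimmer \cite{RG} run about $\log(1/\epsilon)$ copies of a method. The adaptive stochastic method of Juditsky and Nesterov \cite{JN} also loses a logarithmic factor. Constant overhead is known for exact gradients in special cases, such as smooth functions with quadratic growth \cite{AKL}. Two recent preprints on exact gradients, which we quote from memory, are closest to our work. One lowers the overhead of general restarting to $\log\log(1/\epsilon)$ \cite{WG}. The other removes it by a bundle-level method for growth of order at least two \cite{JTZ}, so we do not claim those cases as new. To our knowledge, constant overhead was not known with noisy gradients, nor with exact gradients for general growth including the sharp case.

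Several ingredients are borrowed. Our inner iteration is an accelerated step with a slack in its line search, as in Nesterov's universal method \cite{Nesterov}. It treats noise and non-smoothness together, as in Lan \cite{Lan}. Adjusting a target decrease goes back to level methods \cite{GK}, and reusing subgradients across tolerances to conjugate subgradient methods \cite{Wolfe}. Observed decreases are used to validate restart lengths in \cite{AKL}. Our audit pattern resembles universal restart sequences \cite{LSZ}. Theorem~\ref{t2} adapts the noisy binary search argument of Carmon and Hinder \cite{CH}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $X^*$ for the set of minimizers. The \emph{gap} of $x$ is $f(x)-f^*$. The starting point $x_0$ has gap $\Delta_0>0$. For integers $k$ we put
\[
\Delta_k=2^{-k}\Delta_0,\qquad R_k=\sup\{\dist(x,X^*):f(x)-f^*\le\Delta_k\}.
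\]
A \emph{call} is one loss evaluation or one gradient sample. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

\section{LBS}

The state of LBS is a point $x$ and a scale $v>0$, measured in units of the loss. Algorithm~\ref{alg1} is a \emph{probe}, which tries to improve the state with a budget $n$. Algorithm~\ref{alg2} chooses the budgets. They use the two observable quantities
\begin{equation}\label{eq:psi}
\psi_v(w)=\frac{f(x+vw)-f(x)}{v},\qquad U=f(x)+\frac v4 .
\end{equation}

\begin{algorithm}[t]
\caption{$\mathrm{Probe}(x,v,n)$}\label{alg1}
\begin{algorithmic}
\STATE $v\leftarrow v/2$, \ $x'\leftarrow x$, \ $\hat g\leftarrow$ the mean of $n$ gradient samples at $x$
\STATE \textbf{if} $\hat g=0$ \textbf{then return} $(x',v)$
\STATE $z\leftarrow0$, \ $w\leftarrow0$, \ $A\leftarrow0$, \ $s\leftarrow0$, \ $B\leftarrow\|\hat g\|^{-2}$, \ $a\leftarrow B$
\WHILE{fewer than $n$ trials have ended in a rejection or an acceptance}
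\STATE $a\leftarrow\min\{a,\ B/\sqrt n,\ s^{-2}\}$ \hfill(a trial begins; $0^{-2}=\infty$)
\STATE $y\leftarrow(Aw+az)/(A+a)$, \ $h\leftarrow$ a gradient sample at $x+vy$
\STATE $w'\leftarrow y-4a^2h/(A+a)$
\IF{$\psi_v(w')\le-1$}
\STATE $x'\leftarrow x+vw'$, \ $v\leftarrow2v$, \ $A\leftarrow0$ \hfill(hit)
\ELSIF{$(A+a)\big(\psi_v(w')-\psi_v(y)\big)>a-a^2\|h\|^2$}
\STATE $a\leftarrow a/2$ \hfill(rejection)
\ELSE
\STATE $g\leftarrow$ a new gradient sample at $x+vy$ \hfill(acceptance)
\STATE $z\leftarrow z-ag$, \ $w\leftarrow w'$, \ $s\leftarrow\max\{s,\|g-h\|\}$
\STATE $A\leftarrow A+a$, \ $B\leftarrow B+a$, \ $a\leftarrow2a$
\ENDIF
\ENDWHILE
\STATE \textbf{return} $(x',v)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{LBS (default initialization: $v_0=1$)}\label{alg2}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\R^d$, $v_0>0$. Set $(x,v)\leftarrow(x_0,v_0)$. The output at any time is $x$.
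\FOR{epoch $J=1,2,\dots$}
\STATE $\tau\leftarrow0$, \ $\ell_1,\dots,\ell_J\leftarrow-\infty$
\WHILE{$\tau<1$}
\STATE $j\leftarrow$ the largest index in $\{1,\dots,J\}$ with $\ell_1,\dots,\ell_j\le U$, or $1$ if there is none
\STATE run $\mathrm{Block}(j)$ \hfill(main block)
\STATE run $\mathrm{Block}(i)$ for each $1\le i\le J$ such that $(\tau,\tau+4^{-j}]$ meets $2^{-i}\mathbb Z$ \hfill(audits)
\STATE $\tau\leftarrow\tau+4^{-j}$
\ENDWHILE
\ENDFOR
\STATE
\STATE \textbf{Procedure} $\mathrm{Block}(j)$:
\STATE \quad Repeat $64\cdot4^j$ times: $(x,v)\leftarrow\mathrm{Probe}(x,v,16^{J-j})$.
\STATE \quad For each probe, which takes $U$ to $U'$, record the \emph{guess} $U-48(U-U')$.
\STATE \quad Let $\ell$ be the $(32\cdot4^j)$-th smallest guess (the median), and set $\ell_j\leftarrow\max\{\ell_j,\ell\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Intuition}
The right scale is comparable to the gap, which cannot be observed. Every decrease of the loss, however, is a lower bound on the gap at the starting point. A probe therefore doubles $v$ whenever it lowers the loss by $v$. If each doubling required a new run, a logarithmic factor would appear. The following decomposition allows one run to continue through all the doublings.

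\paragraph{Step Decomposition}
We write each displacement from $x$ as a product $vw$ and optimize over $w$. The function $\psi_v$ is convex, and a gradient sample of $f$ at $x+vw$ is a gradient sample of $\psi_v$ at $w$. By Lemma~\ref{l1} below, there is one point $w^*$ at which $\psi_v\le-4$ for every $v$ up to a quarter of the gap. Progress of $z$ towards $w^*$ at a scale that is much too small thus remains progress at the right scale. For this reason a hit leaves $z$ unchanged.

\paragraph{Update Rules}
Within a probe, the step size $a$ is found by backtracking with the sample $h$. The vector $z$ is then moved by a second sample $g$, so the backtracking does not bias it. The cap $s^{-2}$ responds to the noise seen so far. The cap $B/\sqrt n$ is a warm-up that limits the harm from noise not yet seen.

Between probes, the budget must be learned. A probe with a sufficient budget removes a fraction $1/48$ of $U-f^*$ with probability at least $3/4$, and then its guess is a lower bound on $f^*$. If $U$ later falls below the median guess of a block, we regard that budget as refuted. Main blocks use the smallest budget above all refuted ones.

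A budget that is too small can imitate fast convergence and is then never refuted by its own probes. The audits expose it. The longer a stall lasts, the larger are the budgets tried during it, and all of these are refuted once progress resumes. As a result, the lengths of all stalls are bounded by one geometric series.

\paragraph{Relevance and Difference}
As in DecGD, a loss based factor multiplies an accumulated gradient, and no decay schedule is given to the method. Our factor is a scalar computed from evaluated losses, whereas DecGD updates a vector by Taylor approximations. LBS also combines the loss with a gradient statistic, a direction suggested in \cite{SL}. Each trial uses $O(d)$ arithmetic operations.

\section{Convergence Analysis}

We first bound the running time of LBS and then consider methods without access to the loss. The proofs are in the appendices.

\subsection{Convex Optimization with Loss Values}

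\begin{assumption}\label{a1}
(1) $f:\R^d\to\R$ is convex, $X^*\neq\emptyset$ and $R_0<\infty$.
(2) Loss evaluations are exact.
(3) Conditionally on the past, the mean of a gradient sample at $x$ lies in $\partial f(x)$.
(4) There is at least one \emph{admissible} pair $L,S\ge0$, meaning that
\begin{equation}\label{eq:adm}
\|g-h\|\le L\|x-y\|+S
\end{equation}
whenever $g$ is a subgradient or a possible sample at $x$, and $h$ is one at $y$.
\end{assumption}

An $L$-smooth function with noise bounded by $\sigma$ has the admissible pair $(L,2\sigma)$. If all subgradients and samples have norm at most $G$, then $(0,2G)$ is admissible. LBS is not given any admissible pair.

\begin{lemma}\label{l1}
Let $x$ have gap $\Delta>0$, let $u\in X^*$, and put $w^*=4(u-x)/\Delta$. Then $\psi_v(w^*)\le-4$ for all $0<v\le\Delta/4$.
\end{lemma}

\begin{lemma}\label{l2}
Under Assumption~\ref{a1}, let $x$ have gap $\Delta$ and let $D=\dist(x,X^*)$. Let $(x',v')=\mathrm{Probe}(x,v,n)$ and $U'=f(x')+v'/4$.
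\begin{enumerate}
\item[(a)] The probe makes at most $10n+4\log_2(v'/v)$ calls, and
\[
f(x')\le f(x),\qquad v'\le\max\{v,2\Delta\},\qquad U-U'\ge(v+v')/12 .
\]
\item[(b)] If $\Delta>0$ and $n\ge10^4\big(1+\sqrt{LD^2/\Delta}+S^2D^2/\Delta^2\big)$ for an admissible pair $(L,S)$, then $v'>\Delta/4$ with probability at least $3/4$, conditionally on the past.
\end{enumerate}
\end{lemma}

\begin{remark}
The budget in (b) does not depend on how small $v$ is. The cost of raising the scale is the additive term in (a), which telescopes over successive probes.
\end{remark}

Our main result is the following.

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, let $n_0\le n_1\le\cdots$ be any sequence such that, for each $k\ge0$ and some admissible pair $(L_k,S_k)$,
\begin{equation}\label{eq:nk}
n_k\ge1+\sqrt{\frac{L_kR_k^2}{\Delta_k}}+\frac{S_k^2R_k^2}{\Delta_k^2}.
\end{equation}
Let $T_K$ be the number of calls that LBS makes until its output has gap at most $2^{-K}\Delta_0$. The gap of the output never increases, and for every $K\ge1$,
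\begin{equation}\label{eq:main}
\E\,T_K\le C\Big(\sum_{k=0}^{K-1}n_k+\Big|\log_2\frac{v_0}{\Delta_0}\Big|\Big),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

Up to a constant, the right side of \eqref{eq:nk} is the standard bound on the time in which a tuned accelerated method halves the gap $\Delta_k$ \cite{Lan}. The sum in \eqref{eq:main} is therefore the bound for a fully tuned stagewise schedule with nondecreasing stage lengths. The H\"older classes have such schedules.

\begin{corollary}\label{c1}
Suppose that parts (1)--(3) of Assumption~\ref{a1} hold and that every sample lies within $\sigma$ of its conditional mean. Suppose that for some $\nu\in[0,1]$, $p\ge1+\nu$ and $M,\mu>0$,
\begin{gather*}
\|g-h\|\le M\|x-y\|^\nu\quad\text{for all }x,y\text{ and }g\in\partial f(x),\ h\in\partial f(y),\\
f(x)-f^*\ge\mu\dist(x,X^*)^p\quad\text{whenever }f(x)\le f(x_0),
\end{gather*}
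where $0^0=1$. For $0<\epsilon\le\Delta_0/2$ let $K=\lceil\log_2(\Delta_0/\epsilon)\rceil$ and $\Gamma(t)=\sum_{i=0}^{K-1}2^{-ti}$. Then the expected number of calls until LBS has gap at most $\epsilon$ is
\[
O\bigg(\Gamma(\alpha)\Big(\frac{M}{\mu^{(1+\nu)/p}}\Big)^{\frac2{1+3\nu}}\epsilon^{-\alpha}
+\Gamma(\beta)\frac{\sigma^2}{\mu^{2/p}}\,\epsilon^{-\beta}
+\Big|\log_2\frac{v_0}{\Delta_0}\Big|\bigg),
\]
where $\alpha=\frac{2}{1+3\nu}\big(1-\frac{1+\nu}p\big)$ and $\beta=2-\frac2p$. Without the growth condition, the first two terms are replaced by $(MR_0^{1+\nu}/\epsilon)^{2/(1+3\nu)}+\sigma^2R_0^2/\epsilon^2$.
\end{corollary}

We have $\Gamma(0)=K$ and $\Gamma(t)\le(1-2^{-t})^{-1}$ for $t>0$. For $\sigma=0$ the corollary thus gives the optimal rates of \cite{NN}. Table~\ref{tab} lists four special cases, all attained by the same algorithm.

\begin{table}[h]
\caption{Expected number of calls of LBS, up to an absolute constant and the additive term $|\log_2(v_0/\Delta_0)|$}\label{tab}
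\centering
\begin{tabular}{ll}
\toprule
Problem class & Calls\\
\midrule
Lipschitz and sharp ($\nu=0$, $p=1$) & $(M+\sigma)^2\mu^{-2}\log(\Delta_0/\epsilon)$\\
Lipschitz, quadratic growth ($\nu=0$, $p=2$) & $(M+\sigma)^2/(\mu\epsilon)$\\
Smooth, quadratic growth ($\nu=1$, $p=2$) & $\sqrt{M/\mu}\,\log(\Delta_0/\epsilon)+\sigma^2/(\mu\epsilon)$\\
Smooth, no growth condition ($\nu=1$) & $\sqrt{MR_0^2/\epsilon}+\sigma^2R_0^2/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
LBS uses no randomness of its own. With a deterministic subgradient oracle, all the bounds above hold without the expectation.
\end{remark}

\subsection{Convex Optimization without Loss Values}

A \emph{gradient-only} method chooses its queries and its output from its own randomness and the gradient samples it has received. SGD with any schedule and all Adam-type methods are of this kind.

\begin{theorem}\label{t2}
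For every integer $n\ge5$ there are $n$ problems on $\R$ that satisfy Assumption~\ref{a1} with $x_0=0$ and have the following properties. On each of them, LBS with $v_0=1$ halves the gap in $O(n)$ expected calls. A gradient-only method that takes $T$ samples and, on each of them, outputs a point of gap at most $\Delta_0/2$ with probability at least $1/2$ must have $T\ge\frac n2\ln\frac n4$.
\end{theorem}

\begin{remark}
By Markov's inequality, no gradient-only method has the guarantee of Theorem~\ref{t1}, whatever the constant $C$. The separation uses noise, and we do not claim it for exact gradients.
\end{remark}

\section{Conclusion}

For unconstrained convex problems with bounded gradient noise, exact loss values can replace the information in a tuned stagewise schedule. The price is an absolute constant and one additive logarithm. Three questions remain.
\begin{itemize}
\item LBS needs the exact objective, and its scale may become very small. We have no corresponding result for mini-batch losses or finite precision.
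\item Without a growth condition, our bound uses the radius $R_0$ of the initial sublevel set, which can exceed $\dist(x_0,X^*)$. We do not know whether the latter can be used instead.
\item Our constant is large and we report no experiments. A practical version, perhaps with one scale per coordinate, would be of interest.
\end{itemize}

\section{Broader Impact}

This work is theoretical. It identifies a setting in which tuning a schedule improves the standard guarantee by little more than a constant factor. It makes no claim about training non-convex models.

\begin{thebibliography}{99}\small
\bibitem{ACN} B. Adcock, M. Colbrook and M. Neyra-Nesterenko. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. \emph{Found. Comput. Math.}, 2025.
\bibitem{AKL} T. Alamo, P. Krupa and D. Limon. Restart of accelerated first-order methods with linear convergence under a quadratic functional growth condition. \emph{IEEE Trans. Automat. Control}, 2023.
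\bibitem{CH} Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. \emph{COLT}, 2024.
\bibitem{GL} S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. \emph{SIAM J. Optim.}, 2013.
\bibitem{GK} J.-L. Goffin and K. Kiwiel. Convergence of a simple subgradient level method. \emph{Math. Program.}, 1999.
\bibitem{JTZ} L. Jiang, K. Tang and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. Preprint (cited from memory).
\bibitem{JM} P. Johnstone and P. Moulin. Faster subgradient methods for functions with H\"olderian growth. \emph{Math. Program.}, 2020.
\bibitem{JN} A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stoch. Syst.}, 2014.
\bibitem{Lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
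\bibitem{LSZ} M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.}, 1993.
\bibitem{NN} A. Nemirovskii and Y. Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 1985.
\bibitem{Nesterov} Y. Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
\bibitem{Polyak} B. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 1969.
\bibitem{RG} J. Renegar and B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. \emph{Found. Comput. Math.}, 2022.
\bibitem{RA} V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.}, 2020.
\bibitem{SL} Z. Shao and T. Lin. A new adaptive gradient method with gradient decomposition. arXiv:2107.08377, 2021.
\bibitem{Wang} A. L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863, 2025.
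\bibitem{WZ} K. Weraarchakul and Y. Zheng. Distance-certified Polyak-type stepsizes for subgradient methods under H\"older growth. arXiv:2611.19788, 2026.
\bibitem{Wolfe} P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. \emph{Math. Program. Study} 3, 1975.
\bibitem{WG} Y. Wu and B. Grimmer. A parameter-free restart scheme with only a parallelizable $\log\log(1/\epsilon)$ overhead. Preprint (cited from memory).
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{l1}}

\begin{proof}
Put $\theta=4v/\Delta\in(0,1]$. Then $x+vw^*=(1-\theta)x+\theta u$, so convexity gives $f(x+vw^*)\le f(x)-\theta\Delta=f(x)-4v$.
\end{proof}

\section{Proof of Lemma \ref{l2}}

\begin{proof}[Proof of (a)]
A hit exhibits a point whose loss is below $f(x)$ by at least the current scale. Hits therefore occur only at scales at most $\Delta$. Hence the probe terminates and $v'\le\max\{v,2\Delta\}$. The number of hits is $H=1+\log_2(v'/v)$. The probe evaluates $f(x)$, draws $n$ initial samples, and makes at most four calls in each of at most $n+H$ trials. The total is at most $1+5n+4H\le10n+4\log_2(v'/v)$.

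If there is no hit, then $x'=x$ and $v'=v/2$, so $U-U'=v/8=(v+v')/12$. Otherwise the last hit occurred at scale $v'/2$. Then $f(x')\le f(x)-v'/2$, and $U-U'\ge(v+v')/4$.
\end{proof}

\begin{proof}[Proof of (b)]
From now on $v$ denotes the running scale within the probe. Let $u$ be the minimizer nearest to $x$, let $w^*$ be as in Lemma~\ref{l1}, and put
\[
\bar v=\frac\Delta4,\qquad W=\|w^*\|=\frac{4D}{\Delta},\qquad \lambda=1+S^2W^2+W\sqrt{L\bar v}.
\]
Since $S^2W^2=16S^2D^2/\Delta^2$ and $W\sqrt{L\bar v}=2\sqrt{LD^2/\Delta}$, the hypothesis gives $n\ge625\lambda$.

Integrating \eqref{eq:adm} along a segment shows that, for any sample $g$ at a point $\xi$ and any $\xi'$,
\begin{equation}\label{eq:descent}
f(\xi')\le f(\xi)+\langle g,\xi'-\xi\rangle+S\|\xi'-\xi\|+\tfrac L2\|\xi'-\xi\|^2 .
\end{equation}
The proof has three parts.

\paragraph{Part 1: the initial value of $B$.}
For a sample $g\ne0$ at $x$, apply \eqref{eq:descent} to $\xi'=x-tg/\|g\|$. Since $f(\xi')\ge f(x)-\Delta$, we get $\|g\|\le S+\Delta/t+Lt/2$ for all $t>0$. Hence $\|\hat g\|\le S+\sqrt{8L\bar v}$, and
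\begin{equation}\label{eq:ghat}
W\|\hat g\|\le3\lambda .
\end{equation}
The average of the conditional means of the $n$ initial samples is a subgradient at $x$. Its norm is therefore at least $\Delta/D=4/W$. It differs from $\hat g$ by an average of $n$ martingale differences, each of norm at most $S$. Chebyshev's inequality gives
\[
\Pr\big(\|\hat g\|<1/W\big)\le\frac{S^2W^2}{9n}\le\frac18 .
\]
We condition on the initial samples and assume that $\|\hat g\|\ge1/W$. The initial value of $B$ then satisfies $B_0\le W^2$.

\paragraph{Part 2: the accepted step sizes have a bounded sum.}
Call a trial \emph{regular} if it begins with $v\le\bar v$ and $B\le9W^2$. Neither $v$ nor $B$ decreases in the loop, so the regular trials form an initial segment. Consider the potential
\[
P=A\big(\psi_v(w)+1\big)+\tfrac12\|z-w^*\|^2 .
\]
If $A>0$, then $w$ comes from an acceptance at the current scale, so $\psi_v(w)>-1$. The first term is thus nonnegative. A hit sets this term to zero and keeps $z$, and a rejection leaves $P$ unchanged. Initially $P=W^2/2$.

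Consider a regular acceptance. Let $\bar g\in\partial\psi_v(y)$ be the conditional mean of $g$, and let $P_+$ and $s_+$ be the values after the trial. Since $a(z-y)=A(y-w)$, convexity and Lemma~\ref{l1} give
\[
a\langle\bar g,z-w^*\rangle=A\langle\bar g,y-w\rangle+a\langle\bar g,y-w^*\rangle
\ge(A+a)\psi_v(y)-A\psi_v(w)+4a .
\]
The trial was not rejected, so $(A+a)\psi_v(w')\le(A+a)\psi_v(y)+a-a^2\|h\|^2$. We also have $\frac12\|g\|^2\le\|h\|^2+\|g-h\|^2$. With $\zeta=a\langle\bar g-g,z-w^*\rangle$, these three inequalities yield
\begin{align*}
P_+-P&=(A+a)\psi_v(w')-A\psi_v(w)+a-a\langle g,z-w^*\rangle+\tfrac12a^2\|g\|^2\\
&\le-2a+a^2\|g-h\|^2+\zeta\\
&\le-a+a^2(s_+^2-s^2)+\zeta .
\end{align*}
The last line uses $\|g-h\|\le s_+$ and $as^2\le1$.

In a regular trial $a\le9W^2/\sqrt n$, and $s\le S$ always holds by \eqref{eq:adm}. The terms $a^2(s_+^2-s^2)$ therefore sum to at most $81W^4S^2/n\le W^2/2$. The sample $g$ is drawn after $a$, $z$ and the decision to accept are fixed, so $\zeta$ has conditional mean zero. There are at most $n$ such terms, and they are bounded, by \eqref{eq:adm} and induction over the acceptances.

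Let $\Sigma$ be the sum of $a$ over the regular acceptances. Summing the inequalities and using $P\ge0$, we obtain $\E\Sigma\le W^2$. By Markov's inequality, $\Pr(\Sigma>8W^2)\le1/8$. Together with Part 1, this shows that with probability at least $3/4$,
\begin{equation}\label{eq:good}
B_0\le W^2\quad\text{and}\quad\Sigma\le8W^2 .
\end{equation}

\paragraph{Part 3: counting the trials.}
Assume \eqref{eq:good}, and suppose for a contradiction that $v'\le\bar v$. By induction every trial is regular, and $B\le9W^2$ until the end of the probe.

Put $\eta=4a^2/(A+a)$, so that $w'=y-\eta h$. If $Lv\eta\le1$, then \eqref{eq:descent} gives
\[
\psi_v(w')-\psi_v(y)\le-\tfrac\eta2\|h\|^2+S\eta\|h\|\le-\tfrac\eta4\|h\|^2+\eta S^2 .
\]
After multiplication by $A+a$, the right side becomes $-a^2\|h\|^2+4a^2S^2$. So a rejection implies
\begin{equation}\label{eq:rej}
4S^2a>1\quad\text{or}\quad4Lva^2>A+a .
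\end{equation}

We claim that every trial satisfies at least one of
\[
\text{(i) }a\ge B/\sqrt n,\qquad\text{(ii) }8S^2a\ge1,\qquad\text{(iii) }16Lva^2\ge A+a .
\]
Initially (i) holds. A cap that lowers $a$ produces (i) or, because $s\le S$, produces (ii). After a rejection, (ii) or (iii) holds by \eqref{eq:rej}. A hit preserves each condition. So does an acceptance: (i) implies $2a\ge(B+a)/\sqrt n$, (ii) is preserved because $a$ doubles, and (iii) implies $16Lv(2a)^2\ge4(A+a)\ge(A+a)+2a$. This proves the claim.

We now count the acceptances of each type.
\begin{itemize}
\item Type (i) multiplies $B$ by at least $1+n^{-1/2}\ge2^{1/\sqrt n}$. By \eqref{eq:ghat}, it occurs at most $\sqrt n\log_2(9W^2/B_0)\le2\sqrt n\log_2(9\lambda)$ times.
\item Type (ii) occurs at most $8S^2\Sigma\le64S^2W^2$ times.
\item Type (iii) raises $\sqrt A$ by at least $a/(2\sqrt{A+a})\ge1/(8\sqrt{Lv})$. Since $A\le B\le9W^2$, it occurs at most $24W\sqrt{Lv}$ times at a fixed scale $v$. The scales double and are at most $\bar v$, so the total is at most $82W\sqrt{L\bar v}$.
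\end{itemize}
The number of acceptances thus satisfies $n_{\rm acc}\le82\lambda+2\sqrt n\log_2(9\lambda)$.

Let $n_{\rm rej}$ be the number of rejections. At the last rejection, if there is one, $a\le W^22^{\,n_{\rm acc}-n_{\rm rej}+1}$. On the other hand, \eqref{eq:rej} gives $a>1/(4S^2+4L\bar v)\ge W^2/(4\lambda^2)$. Hence $n_{\rm rej}\le n_{\rm acc}+3+2\log_2\lambda$. Using $3+2\log_2\lambda\le6\lambda$ and $\log_2(9\lambda)\le4\sqrt\lambda$, we obtain
\[
n=n_{\rm acc}+n_{\rm rej}\le170\lambda+16\sqrt{n\lambda}\le\Big(\frac{170}{625}+\frac{16}{25}\Big)n<n .
\]
This contradiction shows that \eqref{eq:good} implies $v'>\Delta/4$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

\begin{proof}
Fix $K$. Write $\Delta$ for the gap of the current point, and put $\Phi=U-f^*=\Delta+v/4>0$. By Lemma~\ref{l2}(a), neither $\Delta$ nor $\Phi$ increases from one probe to the next. We say that the state is at \emph{level} $k\in\mathbb Z$ if $\Delta_{k+1}<\Phi\le\Delta_k$. The level never decreases. Its initial value $k_0\le-1$ satisfies $|k_0|\le2+|\log_2(v_0/\Delta_0)|$, and it is at most $K-1$ while $\Delta>\Delta_K$. Define the nondecreasing sequence
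\[
q_k=\begin{cases}1,&k\le-2,\\ 4\cdot10^4\,n_{\min\{k+1,K-1\}},&k\ge-1,\end{cases}
\]
and put
\begin{equation}\label{eq:Q}
Q=\sum_{k=k_0}^{K-1}q_k=O\Big(\sum_{k=0}^{K-1}n_k+\Big|\log_2\frac{v_0}{\Delta_0}\Big|\Big).
\end{equation}

\paragraph{Part 1: one probe.}
Call a probe \emph{successful} if $U-U'\ge\Phi/48$, with $\Phi$ taken at its start. This is equivalent to its guess being at most $f^*$. Call it \emph{unlucky} if it starts at some level $k$ with $\Delta>\Delta_K$, has budget at least $q_k$, and is not successful. We claim that each probe is unlucky with conditional probability at most $1/4$.

If $\Delta\le\Phi/2$, then $v\ge2\Phi$, and Lemma~\ref{l2}(a) shows that the probe is successful. This covers all levels $k\le-2$. Otherwise $\Delta>\Delta_{k+2}$. If also $\Delta>\Delta_K$, then $\Delta\in(\Delta_{r+1},\Delta_r]$ for some $0\le r\le\min\{k+1,K-1\}$. Since $D\le R_r$ and $\Delta>\Delta_r/2$, a budget of at least $q_k$ satisfies the hypothesis of Lemma~\ref{l2}(b). With probability at least $3/4$ we then have
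\[
U-U'\ge\frac{v+\Delta/4}{12}\ge\frac{\Phi}{48},
\]
which proves the claim.

\paragraph{Part 2: one block.}
Fix an epoch $J$ with $16^J\ge16^5Q$. The clock $\tau$ ends in $[1,5/4)$. So the epoch has at most $4^j$ main blocks and at most $\frac54 2^j$ audits of index $j$. Let $\mathcal G$ be the event that in each block of the epoch at most half of the probes are unlucky. By Part 1 and the Azuma--Hoeffding inequality, a block of $m$ probes violates this with conditional probability at most $e^{-m/8}$. Hence, conditionally on the earlier epochs,
\[
\Pr(\mathcal G^c)\le\sum_{j\ge1}2\cdot4^je^{-8\cdot4^j}<10^{-3}.
\]

We will show that on $\mathcal G$ the epoch ends with $\Delta\le\Delta_K$. Suppose instead that $\mathcal G$ holds and $\Delta>\Delta_K$ throughout the epoch.

Call a probe \emph{productive} if $U-U'\ge\Phi/96$. At most $67$ productive probes start at any one level, because $(1-1/96)^{67}<1/2$. Call a block \emph{productive} if at least half of its probes are. Call it \emph{confined} if it starts and ends at the same level. Every block has at least $256$ probes, so a confined block is unproductive. We need two more facts.

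\medskip\noindent
(F1) \emph{If a block ends at level $k$ and its probes have budget at least $q_k$, then it is productive and its median guess is at most $f^*$.}

Indeed, the budget is sufficient at every level that the block visits. On $\mathcal G$, at least half of its probes are therefore successful. Indices $j\le5$ have budget $16^{J-j}\ge Q$, so (F1) applies to all their blocks. Thus $\ell_1,\dots,\ell_5\le f^*$, and every unproductive block has index at least $6$.

\medskip\noindent
(F2) \emph{If an unproductive block of index $j$ ends at level $k$, then every later main block of the epoch that starts at level $k+2$ or higher has index less than $j$.}

Indeed, more than half of the probes in the block are unproductive. The guess of each such probe exceeds $f^*+\Phi/2>f^*+\Delta_{k+2}$, and so does the median. From level $k+2$ on we have $U\le f^*+\Delta_{k+2}<\ell_j$.

\paragraph{Part 3: one epoch.}
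Give a main block of index $j$ the \emph{weight} $4^{-j}$. The weights sum to the final value of $\tau$, which is at least $1$. We divide the main blocks into three groups and show that their total weight is less than $1$.

\emph{Productive main blocks.} Consider a main block of index $j$. If $j=J$, its probes have budget $1$. If $j<J$, then $\ell_{j+1}>U>f^*$ at its start, so an earlier block of index $j+1$ had a median guess above $f^*$. By (F1), $16^{J-j-1}<q_k$, where $k$ is the level at which that earlier block ended. In both cases, each probe of the main block has budget at most $16q_{k'}$, where $k'$ is the level at which the probe starts.

The weight of a main block equals the sum of the budgets of its probes divided by $64\cdot16^J$. In a productive block, the productive probes account for at least half of this sum. So the total weight of this group is at most
\[
\frac{2\cdot67\cdot16\,Q}{64\cdot16^J}<\frac14 .
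\]

\emph{Unproductive main blocks that are not confined.} Fix an index $j$, and let the first such block of index $j$ end at level $k$. By (F2), any later one starts at level $k$ or $k+1$. At most one starts at each of these levels, since it is not confined. So there are at most three blocks of each index $j\ge6$ in this group, and their total weight is at most $3\sum_{j\ge6}4^{-j}<1/4$.

\emph{Confined main blocks.} Let $k$ be a level to which some main block is confined. Let $i=i(k)\ge6$ be the smallest index of any block, main or audit, confined to level $k$. The main blocks confined to level $k$ are consecutive among the main blocks.

Excluding the last of them, their total weight is less than $2^{-(i-1)}$. Otherwise the clock would pass a multiple of $2^{-(i-1)}$, and an audit of index $i-1$ would run between two of them. That audit would be confined to level $k$, contrary to the choice of $i$. The last main block has weight at most $4^{-i}$. Level $k$ therefore contributes at most $3\cdot2^{-i(k)}$.

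If a main block is confined to a level $k'\ge k+2$, then (F2) gives $i(k')<i(k)$. So each value of $i(k)$ occurs for at most two levels, and the total weight of this group is at most $6\sum_{i\ge6}2^{-i}<1/4$.

The three groups have total weight less than $3/4$, a contradiction. Hence every epoch with $16^J\ge16^5Q$ ends with $\Delta\le\Delta_K$ with conditional probability at least $1-10^{-3}$.

\paragraph{Part 4: the number of calls.}
The budgets of all probes in epoch $J$ sum to at most
\[
64\cdot16^J\Big(\frac54+\sum_{i\ge1}\frac54\,2^i4^{-i}\Big)=160\cdot16^J .
\]
In Lemma~\ref{l2}(a) the logarithms telescope, and $v\le\max\{v_0,2\Delta_0\}$ always holds. So the first $J$ epochs make $O(16^J+|\log_2(v_0/\Delta_0)|)$ calls.

Let $J_0$ be the first index with $16^{J_0}\ge16^5Q$, and let $J^*$ be the first epoch that ends with $\Delta\le\Delta_K$. By Part 3, $\Pr(J^*\ge J_0+r)\le10^{-3r}$ for all $r\ge0$. Therefore
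\[
\E\,16^{J^*}\le16^{J_0}\sum_{r\ge0}(0.016)^r=O(Q).
\]
Together with \eqref{eq:Q}, this proves \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary \ref{c1}}

\begin{proof}
For $\rho>0$ and $t\ge0$ we have $t^\nu\le\rho^{\nu-1}t+\rho^\nu$. So the pair $(L,S)=(M\rho^{\nu-1},\,M\rho^\nu+2\sigma)$ is admissible for every $\rho>0$.

Put $r_k=(\Delta_k/\mu)^{1/p}$ under the growth condition, and $r_k=R_0$ without it. In both cases $R_k\le r_k$ for $k\ge0$. Let $\chi_k=Mr_k^{1+\nu}/\Delta_k$, and choose $\rho=r_k\chi_k^{-3/(1+3\nu)}$ at stage $k$. Then
\[
\sqrt{\frac{M\rho^{\nu-1}r_k^2}{\Delta_k}}=\frac{(M\rho^\nu)^2r_k^2}{\Delta_k^2}=\chi_k^{2/(1+3\nu)} .
\]
The sequences $\chi_k$ and $r_k/\Delta_k$ are nondecreasing in both cases; under the growth condition this follows from $p\ge1+\nu$. Since $0$ is a subgradient at a minimizer, $\Delta_0\le M\dist(x_0,X^*)^{1+\nu}$, and so $\chi_0\ge1$. Theorem~\ref{t1} thus applies with
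\[
n_k=4\chi_k^{2/(1+3\nu)}+8\sigma^2r_k^2/\Delta_k^2 .
\]
Under the growth condition, the two terms are multiples of $\Delta_k^{-\alpha}$ and $\Delta_k^{-\beta}$. We have $\Delta_K\le\epsilon$ and $\Delta_{K-1-i}>2^i\epsilon$, so $\sum_{k=0}^{K-1}\Delta_k^{-t}\le\Gamma(t)\epsilon^{-t}$ for $t\ge0$. This gives the first bound. Without the growth condition the exponents are $2/(1+3\nu)\ge1/2$ and $2$, for which $\Gamma$ is bounded by an absolute constant.
\end{proof}

\section{Proof of Theorem \ref{t2}}

\begin{proof}
For $j=1,\dots,n$ let $f_j(x)=n^{-1/2}|x-4^j|$. A gradient sample at $x$ is a random sign with mean $n^{-1/2}\operatorname{sign}(x-4^j)$. The pair $(0,2)$ is admissible and $R_0/\Delta_0=\sqrt n$, so we may take $n_0=1+4n$. Also $|\log_2\Delta_0|=O(n)$. Theorem~\ref{t1} with $K=1$ gives the bound for LBS.

Now draw $j$ uniformly and run a gradient-only method. Given $j$ and the past, the Kullback--Leibler divergence of each sample from a fair sign is at most the corresponding $\chi^2$ divergence, which is at most $1/n$. By the chain rule, the mutual information between $j$ and everything the method sees is at most $T/n$.

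A point has gap at most $\Delta_0/2$ for $f_j$ exactly when it lies in $[\frac12 4^j,\frac32 4^j]$. These intervals are disjoint, so the output identifies $j$ with probability at least $1/2$. Fano's inequality gives $\frac12\ln n\le T/n+\ln2$, that is, $T\ge\frac n2\ln\frac n4$.
\end{proof}

\end{document}
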